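# Exact Wasserstein Rates for the Diffusion Approximation of Ito Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito chains are Markov chains of Euler type with inexact coefficients and non-Gaussian, state-dependent noise. Ustimenko and Beznosikov introduced them as a common model for sampling, optimization and boosting, and bounded their $\mathcal W_2$-distance to the limiting diffusion. Under the same assumptions, we determine the exact worst-case order of this distance in the stepsize. The bound has no logarithmic factor, needs only Lipschitz coefficients, and requires no moment condition beyond the assumed central limit theorem. As a special case, the marginals of the Euler scheme for a uniformly elliptic equation with Lipschitz coefficients converge in $\mathcal W_2$ with order one.

## 1 Introduction

A stochastic algorithm with a small stepsize behaves like a diffusion, and results on the diffusion carry over to the algorithm up to the approximation error. Ustimenko and Beznosikov (2024) studied this error for the Ito chain
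$$X_{k+1}=X_k+\eta\big(b(X_k)+\delta_k\big)+\sqrt{\eta^{1+\gamma}}\big(\sigma(X_k)+\Delta_k\big)\epsilon_k(X_k).\tag{1}$$
Here $\eta$ is the stepsize, $\delta_k$ and $\Delta_k$ are biases, and $\epsilon_k$ is a normalized noise. The value $\gamma=0$ corresponds to Langevin-type methods, and $\gamma=1$ to SGD and stochastic gradient boosting. The associated diffusion is
$$\mathrm dZ_t=b(Z_t)\,\mathrm dt+\sqrt{\eta^\gamma}\,\sigma(Z_t)\,\mathrm dW_t.\tag{2}$$
On a fixed horizon, their main theorem gives $\mathcal W_2(\mathcal L(X_k),\mathcal L(Z_{k\eta}))=\mathcal O(\eta^\theta+\eta^{\theta/2+\gamma/4})$, where
$$\theta=\min\Big\{\alpha,\frac{(\gamma+1)(1+\chi_0)+(\gamma+\beta)(1-\chi_0)}4\Big\}.$$
The exponent $\alpha$ measures the biases, $\beta$ measures how close the noise is to Gaussian, and $\chi_0$ is the indicator of Gaussian noise. We find the optimal replacement for this bound.

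### 1.1 Our Contribution and Related Works

• **Exact rates.** We prove that
$$\mathcal W_2\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)=\mathcal O\big(\eta^\alpha+\eta^{(1+\gamma+\beta)/2}+\eta\big),$$
and that none of the three terms can be improved. For Gaussian noise the middle term is absent.

*Table 1: Rates on a fixed horizon when $\alpha\ge1$.*

| Case | Ustimenko and Beznosikov, main theorem | Other work | This paper |
|---|---|---|---|
| $\gamma=0$, general noise | $\eta^{(1+\beta)/8}$ | | $\eta^{(1+\beta)/2}$ |
| $\gamma=0$, Gaussian | $\eta^{1/4}$ | $\eta\sqrt{\log(1/\eta)}$ for $C^2$ coefficients (Alfonsi et al., 2015) | $\eta$ |
| $\gamma=1$, general noise | $\eta^{(5+\beta)/8}$ | $\eta^{1/2}$ (Fontaine et al., 2021) | $\eta$ |
| $\gamma=1$, Gaussian | $\eta^{3/4}$ | $\eta$ (Fontaine et al., 2021) | $\eta$ |

• **No additional assumptions.**

*Regularity.* For multiplicative Gaussian noise and $\gamma=0$, the best $\mathcal W_2$ bound we know of is that of Alfonsi et al. (2015). It holds in every $\mathcal W_p$, but it needs two derivatives and loses a logarithm. For $\mathcal W_2$ we remove both restrictions. We also show that order one persists for non-Gaussian noise with $\beta=1$.

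*Noise and drift.* The noise may be discrete, no fourth moment is assumed, and the drift need not be dissipative. Cheng et al. (2019, 2020) and Bonis (2022) treat non-Gaussian noise in contractive or stationary settings. The recent Wasserstein limit theorems for martingales of Fang et al. (2026), Zhang and Xie (2026) and Bonis (2026) have a Gaussian limit law, which (2) generally does not.

• **Technique.** We reduce $\mathcal W_2^2$ to the weak error of one test function with Lipschitz gradient. This is a variant of the comparison with the Zolotarev distance due to Rio (2009) and, in $\mathbb R^d$, to Bołbotowski and Bouchitté (2025). We expand the weak error as in Talay and Tubaro (1990). Its terms are controlled by a Harnack inequality, proved by adapting the couplings of Arnaudon et al. (2006) and Wang (2011). The logarithm is avoided by summing the leading term in time before estimating it.

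## 2 Problem Setup and Assumptions

Let $X_0=Z_0=x_0\in\mathbb R^d$, $\eta\in(0,1]$ and $\gamma\in\{0,1\}$. We write $|\cdot|$ for the Euclidean norm of a tensor, $A:B$ for the full contraction, $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and $\langle x\rangle=1+|x|$. The $\mathcal W_2$-distance between random vectors means the distance between their laws.

Let $\mathcal C(\omega)$ be the set of centered laws with covariance $I_d$ whose i.i.d. samples $\xi_i$ satisfy
$$\mathcal W_2\big(\xi_1+\dots+\xi_S,\ \mathcal N(0,SI_d)\big)\le\omega\quad\text{for all }S\ge1.$$
A centered law with covariance $I_d$ and finite fourth moment belongs to $\mathcal C(\omega)$, with $\omega$ depending only on that moment and $d$ (Bonis, 2020).

The setting is the homogeneous one of Ustimenko and Beznosikov (2024). The random fields $\epsilon_k(\cdot)$ are jointly measurable and identically distributed. Each $\epsilon_k$ is independent of the past $\mathcal F_k$, and $\delta_k,\Delta_k$ are $\mathcal F_k$-measurable. Their assumption is the following.

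**Assumption 1.** For some $\alpha>0$, $\beta\in[0,1]$ and $\sigma_0>0$, and for all $k,x,y$:

- $|b(x)-b(y)|\le M_0|x-y|$;
- $\sigma(x)$ is symmetric and $\sigma_0I_d\le\sigma(x)\le\sigma_1I_d$;
- $\|\sigma(x)\epsilon_k(x)-\sigma(y)\epsilon_k(y)\|_2\le M_0|x-y|$;
- $\mathcal L(\epsilon_k(x))\in\mathcal C(M_\epsilon\eta^{\beta/2})$;
- $|\delta_k|^2$ and $\eta^\gamma|\Delta_k|^2$ are at most $M_1^2\eta^{2\alpha}(1+|X_k|^2)$.

## 3 Main Results

### 3.1 Normal Form and the Noise

Both values of $\gamma$ will be reduced to a chain
$$Y_{k+1}=Y_k+hb_k(Y_k)+\sqrt h\,\sigma_k(Y_k)\epsilon_k(Y_k),\qquad Y_0=x_0,\tag{3}$$
with parameters $h\in(0,1]$, $M\ge1$ and $\omega\in[\sqrt h,M]$. The fields $\epsilon_k$ are independent, with $\mathcal L(\epsilon_k(x))\in\mathcal C(\omega)$. The drift $b_k$ is $M$-Lipschitz, with $|b_k(0)|\le M$. The matrix $\sigma_k$ is symmetric, with $M^{-1}I_d\le\sigma_k\le MI_d$, and $x\mapsto\sigma_k(x)\epsilon_k(x)$ is $M$-Lipschitz into $L^2$. One of two conditions holds:

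- **(H)** (homogeneous) $b_k$, $\sigma_k$ and the law of $\epsilon_k$ do not depend on $k$;
- **(F)** (frozen noise) $\sigma_k$ and $\epsilon_k$ do not depend on $x$, and $\omega\ge1$.

Put $t_k=kh$ and $a_k=\sigma_k^2$. The target accuracy is
$$\kappa=\omega\sqrt h\in[h,M\sqrt h].$$
Constants $C,c>0$ depend only on $d$ and $M$. The covariance $a_k$ is $C$-Lipschitz by Cauchy–Schwarz, and then so is $\sigma_k$ by ellipticity.

The central limit theorem already controls the tails of the noise.

**Lemma 1.** *Let $\mathcal L(\epsilon)\in\mathcal C(\omega)$, let $G\sim\mathcal N(0,I_d)$ be optimally coupled with $\epsilon$, and put $D=\epsilon-G$. For all $r>0$,*
$$\mathbb E\big[|D|^2;|D|>r\big]\le\frac{C\omega^2}{r^2}\log\Big(2+\frac r\omega\Big),\qquad\mathbb E\Big[|D|(1+|G|+|D|)^{5/2}e^{|G|^2/40}\Big]\le C\omega.$$
*The tensor $m_k(x)=\mathbb E(\sigma_k(x)\epsilon_k(x))^{\otimes3}$ satisfies $|m_k|\le C\omega$ and $|m_k(x)-m_k(y)|\le C|x-y|^{3/4}$.*

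### 3.2 Reduction to One Test Function

**Lemma 2.** *For square-integrable $X,Y$ there is $f\in C^1$ with $2$-Lipschitz gradient such that*
$$\mathbb Ef(X)-\mathbb Ef(Y)\ge\tfrac12\mathcal W_2^2(X,Y),\qquad\|\nabla f(Y)\|_2\le2\mathcal W_2(X,Y).$$

We first work on a short horizon, with truncated drift and smoothed coefficients. Until Section 3.6, assume
$$|b_k|\le Mh^{-1/4}.\tag{4}$$
Fix $\varsigma\in[h,2h]$. For $t\in[t_k,t_{k+1})$, let $\bar b(t,\cdot)$ and $\bar a(t,\cdot)$ be the convolutions of $b_k$ and $a_k$ with $\mathcal N(0,\varsigma I_d)$, and put $\bar\sigma=\bar a^{1/2}$. These three coefficients are $C$-Lipschitz and lie within $C\sqrt h$ of $b_k,a_k,\sigma_k$. Moreover $|\nabla^2\bar b|+|\nabla^2\bar a|\le Ch^{-1/2}$.

Let $\bar Z^{t,x}$ be the diffusion with coefficients $\bar b,\bar\sigma$ started from $x$ at time $t$. Write $\bar L$ for its generator, $\bar Z=\bar Z^{0,x_0}$, and $p_t$ for the density of $\bar Z_t$.

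We use a small constant $T_0\le1$ and a large integer $K$, both depending only on $d$ and $M$. The constants below do not grow when $T_0$ is decreased. Fix $n\ge2K$ with $T=nh\le T_0$, and put $N=n-K$. Suppose that $f$ and $w\ge\kappa$ satisfy
$$\nabla f\text{ is }2\text{-Lipschitz},\qquad\|\nabla f(\bar Z_T)\|_2\le4w,\qquad\max_{k\le n}\mathcal W_2(Y_k,\bar Z_{t_k})\le w.\tag{5}$$
Define
$$u(t,x)=\mathbb Ef(\bar Z_T^{t,x}),\qquad v=\nabla u,\qquad g_t(x)=\kappa+\|\nabla f(\bar Z_T^{t,x})\|_2.$$
By synchronous coupling, $g_t$ is $C$-Lipschitz. The Markov property and (5) therefore give
$$\|g_t(\bar Z_t)\|_2\le Cw,\qquad\|g_{t_k}(Y_k)\|_2\le Cw.\tag{6}$$

### 3.3 Local Regularity

In view of (6), we bound the derivatives of $u$ by $g_t$ rather than by a supremum norm. Put
$$s=T-t,\qquad\Lambda=s^{-5/4}+h^{-1/4}s^{-1/2}.$$
In sums over $k$ these are evaluated at $t=t_k$, so that
$$\sum_{k<N}h\Lambda\le Ch^{-1/4},\qquad\sum_{k<N}hs^{-1/2}\le2\sqrt T,\qquad\sum_{0<k<N}h(st)^{-1/2}\le C.\tag{7}$$

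**Lemma 3.** *There is $r_0=r_0(d,M)>0$ such that the following hold for $t\le t_N$, $t'\in[t,t+h]$, $x\in\mathbb R^d$ and $|z|\le r_0$, with $\Gamma=Ce^{C|z|^2/s}g_t(x)$.*

*(a) At $(t',x+z)$ we have $|v|+\sqrt s|\nabla v|\le\Gamma$ and $|\nabla^2v|\le\Gamma s^{1/4}\Lambda$.*

*(b) $|\nabla^2v(t',x+z)-\nabla^2v(t',x)|\le\Gamma\Lambda|z|^{1/2}$.*

*(c) Between $(t,x+z)$ and $(t',x+z)$, the values of $v$ and $\nabla v$ change by at most $\Gamma\Lambda h^{3/4}$, and that of $\nabla^2v$ by at most $\Gamma\Lambda h^{1/4}$.*

*(d) In case (H), $|\bar a:\nabla^2v_i|\le\Gamma\langle x\rangle/s$ at $(t,x+z)$, for each $i$.*

We take $T_0$ so small that $4M\sqrt{T_0}\le r_0$.

### 3.4 One-Step Expansion

The weak error of step $k$ is
$$\mathcal D_k(x)=\mathbb Eu\big(t_{k+1},x+hb_k(x)+\sqrt h\sigma_k(x)\epsilon_k(x)\big)-u(t_k,x).$$
Let $\tau$ be uniform on $[0,h]$, let $G$ be an independent standard Gaussian vector, and put $z_\tau=\tau b_k(x)+\sqrt\tau\sigma_k(x)G$. With $\bar b,\bar a$ evaluated at time $t_k$, set
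$$A_1(x)=\mathbb E[b_k(x)-\bar b(x+z_\tau)],\qquad A_2(x)=\tfrac12\mathbb E[a_k(x)-\bar a(x+z_\tau)],$$
$$A_3(x)=\tfrac12\mathbb E\big[(a_k(x)-\bar a(x+z_\tau))\otimes z_\tau\big]+\tfrac16\sqrt h\,m_k(x),\qquad\Psi_k=\sum_{j=1}^3A_j:\nabla^ju(t_k,\cdot).$$
The next two lemmas show that $h\Psi_k$ is the leading part of $\mathcal D_k$, and that it may be averaged along the diffusion instead of the chain.

**Lemma 4.** $\displaystyle\sum_{k<N}\mathbb E|\mathcal D_k(Y_k)-h\Psi_k(Y_k)|\le C\kappa w.$

**Lemma 5.** $\displaystyle\sum_{k<N}h\,|\mathbb E\Psi_k(Y_k)-\mathbb E\Psi_k(\bar Z_{t_k})|\le C\sqrt T\,w^2+C\kappa^{1/4}w^{7/4}.$

### 3.5 Cancellation in Time

The natural size of $\nabla^3u$ is $w/s$, so summing absolute values would lose a logarithm. Under (H), however, a weighted time integral of $v$ solves an elliptic equation, and this controls the sum. We need one estimate on the weight $p_t$.

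**Lemma 6.** *For $0<t\le T$, we have $\int|\nabla p_t|^2/p_t\le C/t$ in case (F), and $\int\langle y\rangle^2|\nabla p_t|^2/p_t\,\mathrm dy\le C\langle x_0\rangle^4/t$ in case (H).*

**Theorem 1.** *In case (H), every bounded measurable field $A$ of $3$-tensors satisfies*
$$\Big|\sum_{0<k<N}h\,\mathbb E\big[A(\bar Z_{t_k}):\nabla^3u(t_k,\bar Z_{t_k})\big]\Big|\le C\langle x_0\rangle^2w\sup|A|.$$

**Corollary 1.** *In both cases, $\big|\sum_{k<N}h\,\mathbb E\Psi_k(\bar Z_{t_k})\big|\le C\langle x_0\rangle^2\kappa w$.*

### 3.6 Final Result

**Theorem 2.** *Under Assumption 1, for all $k\ge0$,*
$$\mathcal W_2\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le Ce^{Ck\eta}\langle x_0\rangle^5\Big(\eta^\alpha+M_\epsilon\,\eta^{\frac{1+\gamma+\beta}2}+\eta\Big).$$
*The constant $C$ depends only on $d$ and on upper bounds for $M_0,M_1,M_\epsilon,|b(0)|,\sigma_1$ and $\sigma_0^{-1}$.*

**Theorem 3.** *Let $\alpha>0$, $\beta\in[0,1]$, $\gamma\in\{0,1\}$ and $\eta=1/n$. There is a one-dimensional chain with $|x_0|\le1$, satisfying Assumption 1 with absolute constants, for which*
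$$\mathcal W_2(X_n,Z_1)\ge c\big(\eta^\alpha+\eta^{(1+\gamma+\beta)/2}+\eta\big).$$

Taking $\beta=0$ and $M_\epsilon=0$ or $M_\epsilon=\mathcal O(m^{-1/2})$ in Theorem 2 gives the following.

**Corollary 2 (Euler scheme).** *Let Assumption 1 hold with $\gamma=0$, $\delta_k=0$ and $\Delta_k=0$. On a fixed horizon, the $\mathcal W_2$ error is $\mathcal O(\eta)$ for Gaussian noise. It is $\mathcal O(\sqrt{\eta/m}+\eta)$ if $\epsilon_k(x)$ is a normalized sum of $m$ i.i.d. vectors with uniformly bounded fourth moments.*

*Remark.* Ellipticity cannot be dropped. In $\mathbb R^2$, take $b=0$, $\sigma(x)=x^\perp(x^\perp)^{\mathrm T}/\max\{1,|x|^2\}$, $|x_0|=1$, $\gamma=0$, $\eta=1/n$ and Gaussian noise. Then $|Z_1|^2=2$, while $|X_n|^2$ has the law of $1+\chi^2_n/n$. Hence $\mathcal W_2(X_n,Z_1)\ge c\sqrt\eta$.

## 4 Conclusion

Under Assumption 1, the worst-case $\mathcal W_2$ error on a fixed horizon has exact order $\eta^{\min\{\alpha,(1+\gamma+\beta)/2,1\}}$. The three exponents come from the bias, the non-Gaussian noise and the time discretization. The constant grows exponentially with the horizon, as in the earlier bound. We have not tracked its dependence on the dimension.

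## References

- A. Alfonsi, B. Jourdain, A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. *Electron. J. Probab.* 20, 2015.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.
- K. Bołbotowski, G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\mathbb R^d)$. arXiv:2511.00232, 2025.
- T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 2020.
- T. Bonis. Stein's method for steady-state diffusion approximation in Wasserstein distance. arXiv:2202.03928, 2022.
- T. Bonis. Wasserstein rates in the multivariate martingale central limit theorem. arXiv:2612.18228, 2026.
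- A. Brandt. Interior Schauder estimates for parabolic differential- (or difference-) equations via the maximum principle. *Israel J. Math.* 7, 1969.
- X. Cheng, P. Bartlett, M. Jordan. Quantitative weak convergence for discrete stochastic processes. arXiv:1902.00832, 2019.
- X. Cheng, D. Yin, P. Bartlett, M. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020.
- X. Fang, Y. Koike, Z.-Y. Su. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557, 2026.
- X. Fontaine, V. De Bortoli, A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- G. Lieberman. Intermediate Schauder theory for second order parabolic equations IV. *Differential Integral Equations* 5, 1992.
- S. Menozzi, A. Pesce, X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272, 2021. arXiv:2006.07158.
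- E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.
- D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.
- A. Ustimenko, A. Beznosikov. Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting. *ICLR*, 2024. arXiv:2310.06081.
- F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39, 2011.
- F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.* 42, 2014.
- Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

## A Preliminaries

The coefficients $\bar b,\bar\sigma$ are smooth in space, with bounded derivatives. Hence $p_t$ is smooth for $t>0$, and $u$ is smooth in space for $t<T$. The function $v$ is continuous up to $T$ and has linear growth. We have
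$$(\partial_t+\bar L)u=0,\qquad(\partial_t+\bar L)v_i=F_i:=-\partial_i\bar b\cdot v-\tfrac12\partial_i\bar a:\nabla v.\tag{8}$$

We use three published estimates. Let $\theta_{t,t'}$ denote the flow of $\bar b$.

**Statement 1** (Menozzi et al., 2021, Theorem 1.2 and Remark 1.3). *For $0<r\le1$, the density $p(x,y)$ of $\bar Z^{t,x}_{t+r}$ satisfies, with $R=|y-\theta_{t,t+r}(x)|/\sqrt r$,*
$$p\ge cr^{-d/2}e^{-CR^2},\qquad|\nabla_x^jp|\le Cr^{-(d+j)/2}e^{-cR^2}\quad(j=0,1,2).$$

Let $|\cdot|_Q$ be the supremum norm on a cylinder $Q$. Let $[\cdot]_Q$ be the supremum in time of the spatial $\frac12$-Hölder seminorm. For $r\le1$, put $Q_j=[t,t+jr^2/6]\times B(z,jr)$.

**Statement 2** (interior Schauder estimate; Brandt, 1969; Lieberman, 1992). *Let $A,B$ be bounded, measurable in time and Lipschitz in space, with $A$ uniformly elliptic. If $\partial_t\phi+A:\nabla^2\phi+B\cdot\nabla\phi=F$ in $Q_{j+1}$, where $j\in\{1,2\}$, then*
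$$r|\nabla\phi|_{Q_j}+r^2|\nabla^2\phi|_{Q_j}+r^{5/2}[\nabla^2\phi]_{Q_j}\le C\big(|\phi|_{Q_{j+1}}+r^2|F|_{Q_{j+1}}+r^{5/2}[F]_{Q_{j+1}}\big).$$

Write $\|\cdot\|_{q;x,r}$ for the $L^q$ norm under the uniform probability on $B(x,r)$.

**Statement 3** (Gilbarg and Trudinger, 2001, Theorem 9.11, rescaled). *If $A$ is bounded, Lipschitz and uniformly elliptic, $1<q<\infty$ and $r\le1$, then*
$$\|\nabla^2\phi\|_{q;x,r}\le C_q\big(\|A:\nabla^2\phi\|_{q;x,2r}+r^{-2}\|\phi\|_{q;x,2r}\big).$$

## B Missing Proofs

### B.1 Useful Lemmas

**Lemma 7.** *Let $V_{k+1}=V_k+hP_k+\sqrt h\,\xi_k$, where $V_k,P_k$ are $\mathcal F_k$-measurable and $\mathbb E[\xi_k|\mathcal F_k]=0$. If $\|P_k\|_2+\|\xi_k\|_2\le C\|V_k\|_2+\iota$ for $k<j$, then $\|V_j\|_2\le e^{C'jh}(\|V_0\|_2+\iota)$. The analogous statement holds for Ito processes.*

*Proof.* We have $\|V_{k+1}\|_2^2=\|V_k+hP_k\|_2^2+h\|\xi_k\|_2^2$. Thus $\|V_k\|_2^2+\iota^2$ grows by a factor of at most $1+C'h$ per step. In continuous time, use Ito's formula and Gronwall's lemma. ∎

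We apply this to differences of processes driven by the same noise. In particular, one step of (3), or time $h$ of $\bar Z$, multiplies the $\mathcal W_2$-distance between two initial laws by at most $e^{Ch}$. We call this property stability.

**Lemma 8.** *Assume (4), and start (3) and $\bar Z$ from the same law at time $t_k$. After at most $2K$ steps, their distance is at most $C_K\kappa$, where $C_K\ge1$ depends only on $d,M,K$.*

*Proof.* Starting from $x$, the diffusion stays within $C\sqrt h$ of $x$ in $L^2$ during one step. Couple $\epsilon_k(x)$ optimally with the normalized Brownian increment. The error after one step is at most $M\omega\sqrt h+Ch\le C\kappa$. Iterate using stability. ∎

### B.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $L=\log(2+r/\omega)$ and $S=\lfloor r^2/(C_1L)\rfloor$, with $C_1$ large. If $S=0$, the tail bound follows from $\|D\|_2\le\omega$.

Otherwise let $\Sigma=\xi_1+\dots+\xi_S$, where the $\xi_i$ are independent copies of $\epsilon$. Since $\mathbb E(\sqrt S|G|-r/8)_+^2\le CSe^{-cr^2/S}\le\omega^2$, the definition of $\mathcal C(\omega)$ gives $\mathbb E(|\Sigma|-r/8)_+^2\le4\omega^2$. The events
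$$\{|\xi_i|>r/2\}\cap\Big\{\max_{j\ne i}|\xi_j|\le r/2,\ |\Sigma-\xi_i|\le r/8\Big\}$$
are disjoint, and on the $i$th one $|\Sigma|-r/8\ge|\xi_i|/2$. The second event in the intersection is independent of $\xi_i$ and has probability at least $1-68Sd/r^2\ge1/2$. Therefore
$$\mathbb E\big[|\epsilon|^2;|\epsilon|>r/2\big]\le32\omega^2/S\le C\omega^2L/r^2.$$
The same holds for $G$, whose law is also in $\mathcal C(\omega)$. The tail bound follows from $|D|\le2\max\{|\epsilon|,|G|\}$.

Integrating it gives $\mathbb E|D|^{15/4}\le C\omega^2\log(2+1/\omega)\le C\omega^{3/2}$. Hölder's inequality with exponents $15/14$ and $15$ yields $\mathbb E|D|^{7/2}e^{|G|^2/40}\le C\omega$. Cauchy–Schwarz yields $\mathbb E|D|(1+|G|)^{5/2}e^{|G|^2/40}\le C\omega$. This proves the second bound. It implies $|m_k|\le C\omega$, because $\mathbb EG^{\otimes3}=0$.

Finally, put $\xi=\sigma_k\epsilon_k$ and $U=|\xi(x)|+|\xi(y)|$. Since $18/5<15/4$,
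$$|m_k(x)-m_k(y)|\le C\,\mathbb E|\xi(x)-\xi(y)|^{3/4}U^{9/4}\le C\|\xi(x)-\xi(y)\|_2^{3/4}(\mathbb EU^{18/5})^{5/8}\le C|x-y|^{3/4}.\qquad∎$$

*Proof of Lemma 2.* Couple $X$ and $Y$ optimally. Then $X\in\partial\phi(Y)$ almost surely, for a proper lower semicontinuous convex function $\phi$. Its Moreau envelope $\Phi(z)=\min_y\{\phi(y)+|z-y|^2/2\}$ is convex, has $1$-Lipschitz gradient, and satisfies $\nabla\Phi(X+Y)=X$.

Put $f(z)=\Phi(2z)-|z|^2$. Then $-2I_d\le\nabla^2f\le2I_d$ and $\nabla f(\frac{X+Y}2)=X-Y$. Hence $|\nabla f(Y)|\le2|X-Y|$, and
$$f(X)-f(Y)\ge|X-Y|^2\int_{-1/2}^{1/2}(1-2|r|)\,\mathrm dr=\tfrac12|X-Y|^2.\qquad∎$$

*Proof of Lemma 3.* **Step 1: a Harnack inequality.** We show that, for a suitable $r_0\le1$ and all $t<T$,
$$|v(t,y)|\le Ce^{C|x-y|^2/s}g_t(x)\quad\text{if }|x-y|\le3r_0.\tag{9}$$
By (8), ellipticity and Young's inequality, $(\partial_t+\bar L)|v|^2\ge c|\nabla v|^2-C|v|^2$.

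By continuity we may assume $x\ne y$. Put $\ell=2|x-y|$, and for $r\in[t,T)$ put $\ell_r=\ell(T-r)/s$ and $\xi_r=\bar Z^{t,x}_r$. Define $\xi'_r=\xi_r+\ell_rU_r$ and $\psi=1-|U|^2$, where $U_t=(y-x)/\ell$ and
$$\mathrm dU=\ell_r^{-1}\big[(\bar b(r,\xi')-\bar b(r,\xi))\,\mathrm dr+(\bar\sigma(r,\xi')-\bar\sigma(r,\xi))\,\mathrm dW\big]-\mu\,\psi^{-1}U\,\mathrm dr.$$
The constant $\mu$ is chosen below. The equation is well posed as long as $\psi>0$ and $r<T$.

The process $\xi'$ solves the equation of $\bar Z$ with the additional drift $-(\ell/s+\mu\ell_r/\psi)U$. The drift of $\psi$ is at least $(2\mu/\psi-C)|U|^2$, and its diffusion coefficient is at most $C|U|^2$. So the drift of $\psi|v(r,\xi'_r)|^2$ is at least
$$c\psi|\nabla v|^2-C\psi|v|^2+(2\mu/\psi-C)|U|^2|v|^2-C|v||\nabla v|\big(\psi\ell/s+(\mu\ell+1)|U|\big).$$
By Young's inequality, this is at least
$$-C(1+\ell^2/s^2)\,\psi|v|^2+\big(2\mu-C_1(1+\mu^2\ell^2)\big)|U|^2|v|^2/\psi,$$
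with $C_1\ge1$ independent of $\mu$. Take $\mu=C_1$ and $r_0=1/(6C_1)$, so that the last term is nonnegative.

Stop at a time $r_1<T$, or earlier if $\psi$ reaches a small $\iota>0$. The stopped process $|v(r,\xi'_r)|^2$ is dominated by a multiple of $\sup_r\langle\xi_r\rangle^2$, which is integrable. Taking expectations and letting $\iota\to0$ gives
$$\tfrac34|v(t,y)|^2\le e^{C(1+\ell^2/s)}\,\mathbb E\sup_{|z|\le\ell_{r_1}}|v(r_1,\xi_{r_1}+z)|^2.$$
Letting $r_1\to T$ proves (9).

**Step 2: later times.** Put $\theta_r=\theta_{t,r}(x)$ for $r\in[t,t+s/2]$. We have $\|g_r(\bar Z^{t,x}_r)\|_2\le g_t(x)$ and $\|\bar Z^{t,x}_r-\theta_r\|_2\le C\sqrt s$. By Chebyshev's inequality, some point $x'$ within $C\sqrt s$ of $\theta_r$ has $g_r(x')\le2g_t(x)$. For small $T_0$, applying (9) at $(r,x')$ gives
$$|v(r,\theta_r+y)|\le Ce^{C|y|^2/s}g_t(x)\quad\text{for }|y|\le2r_0.$$

**Step 3: derivatives.** Pass to the moving frame $\tilde u(r,y)=u(r,\theta_r+y)$, and put $\tilde v=\nabla\tilde u$. In (8), the drift of $\bar L$ becomes $\bar b(r,\theta_r+y)-\bar b(r,\theta_r)$, which is bounded by $C$ for $|y|\le2r_0$. Use the cylinders $Q_j$ with center $z$ and scale $\sqrt s$. The constants in $\Gamma$ may change from line to line.

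Step 2 gives $|\tilde v|_{Q_3}\le\Gamma$. Test the equation of $\tilde u$ against a smooth probability density of width $\sqrt s$, and integrate by parts once. The resulting average of $\tilde u$ has time derivative at most $\Gamma/\sqrt s$. Hence the oscillation of $\tilde u$ on $Q_3$ is at most $\Gamma\sqrt s$, and Statement 2 gives
$$|\nabla\tilde v|_{Q_2}\le\Gamma s^{-1/2},\qquad[\nabla\tilde v]_{Q_2}\le\Gamma s^{-3/4}.$$
The $\frac12$-Hölder seminorms of $\nabla\bar a$ and $\nabla\bar b$ are at most $Ch^{-1/4}$. Thus $|F_i|_{Q_2}\le\Gamma s^{-1/2}$ and $[F_i]_{Q_2}\le\Gamma\Lambda$. Statement 2 for $\tilde v_i$, followed by its equation, gives
$$|\nabla^2\tilde v|_{Q_1}+|\partial_r\tilde v|_{Q_1}\le\Gamma s^{1/4}\Lambda,\qquad[\nabla^2\tilde v]_{Q_1}+[\partial_r\tilde v]_{Q_1}\le\Gamma\Lambda.\tag{10}$$
By (4), $|\theta_{t'}-x|\le Mh^{3/4}\le\sqrt s/4$ for large $K$. This proves (a), and (b) for $|z|\le\sqrt s/2$. For larger $z$, (b) follows from (a).

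For (c), convolve $\tilde v$ in space with a symmetric mollifier of width $\sqrt h$, and let $j\in\{1,2\}$. By (10), this changes $\nabla^j\tilde v$ by at most $\Gamma\Lambda h^{5/4-j/2}$. The mollified $\nabla^j\tilde v$ has time derivative at most $\Gamma\Lambda h^{1/4-j/2}$. Together with the bound on $\partial_r\tilde v$, this proves (c) in the moving frame. Undoing the shift, whose size is at most $Mh^{3/4}$, preserves these bounds.

In case (H), $\partial_tu=-\bar Lu$ solves the same equation as $u$. On the moving cylinder $Q_2$ it is at most $\Gamma\langle x\rangle s^{-1/2}$. Statement 2 gives $|\partial_tv|\le\Gamma\langle x\rangle/s$, and (d) follows from (8). ∎

### B.3 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Fix $k<N$ and $x$, and write $t=t_k$ and $g=g_t$. Couple $\epsilon_k(x)=G+D$ as in Lemma 1.

We first observe that Lemma 3(a),(b) hold with
$$\Gamma=Cg(x)e^{|G|^2/40}\quad\text{whenever }|z|\le2M(\sqrt s+\sqrt h|G|).\tag{11}$$
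For $|z|\le r_0$ this follows from $s\ge Kh$. For $|z|>r_0$ we have $\sqrt h|G|\ge c$, so $|z|\le Ch|G|^2\le Cg(x)|G|^2$. Then (a) follows by using $x+z$ as base point, since $g(x+z)\le g(x)+C|z|$, and (b) follows from (a).

**Step 1: the Gaussian part.** Let $\mathcal D^G$ be $\mathcal D_k(x)$ with $G$ in place of $\epsilon_k(x)$. By Ito's formula and (8),
$$\mathcal D^G=h\,\mathbb E\Big[\big((b_k(x)-\bar b)\cdot v+\tfrac12(a_k(x)-\bar a):\nabla v\big)(t+\tau,x+z_\tau)\Big].$$
Both coefficient differences are at most $C\sqrt h(1+|G|)$. Replace $v$ by $v(t,x)$, and $\nabla v$ by $\nabla v(t,x)+\nabla^2v(t,x)z_\tau$. By (11) and Lemma 3(c), each replacement has error at most $C\Gamma\Lambda h^{3/4}(1+|G|)^{3/2}$. Since $h\le\kappa$,
$$\Big|\mathcal D^G+\tfrac16h^{3/2}m_k(x):\nabla^3u(t,x)-h\Psi_k(x)\Big|\le C\kappa h^{5/4}\Lambda g(x).\tag{12}$$

**Step 2: the non-Gaussian part.** Write $u(t+h,x+z)=\Pi(z)+R(z)$, where $\Pi$ is the cubic Taylor polynomial at $z=0$. The first two moments of $\epsilon_k(x)$ and $G$ agree. So $\Pi$ contributes $\frac16h^{3/2}m_k(x):\nabla^3u(t+h,x)$ to $\mathcal D_k(x)-\mathcal D^G$. By Lemmas 1 and 3(c), changing $t+h$ to $t$ costs at most the right side of (12).

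The contribution of $R$ is at most
$$M\sqrt h\,\mathbb E\Big[|D|\sup_{|z|\le\varrho}|\nabla R(z)|\Big],\qquad\varrho=M\sqrt h(1+|G|+|D|).$$
If $h|D|^2\le s$, then (11) bounds the supremum by $C\Gamma\Lambda\varrho^{5/2}$. If $h|D|^2>s$, then $\varrho\ge\sqrt s$, and Lemma 3(a) gives $|\nabla\Pi(z)|\le Cg(x)\Lambda\varrho^{5/2}$ and $|v(t+h,x+z)|\le Cg(x+z)$. The moment bound of Lemma 1 now yields
$$|\mathcal D_k(x)-h\Psi_k(x)|\le C\kappa h^{5/4}\Lambda g(x)+C\mathcal J,\qquad\mathcal J=\sqrt h\,\mathbb E\Big[|D|\sup_{B(x,\varrho)}g;\ h|D|^2>s\Big].$$
By (6) and (7), the first term sums to at most $C\kappa w$.

**Step 3: large jumps.** Let $\delta\in(0,1]$ be a constant, chosen in Step 4 independently of $K$. Put
$$\lambda=\sqrt s/\kappa\ge\sqrt{s/h}/M,\qquad\ell=\min\big\{\sqrt s\log^2\lambda,\ \delta\sqrt{T\log\lambda}\big\},\qquad g^*(x)=\sup_{B(x,\ell)}g.$$
For large $K$ we have $\ell\ge\delta\sqrt{s\log\lambda}\ge\sqrt s\ge3M\sqrt h$. Since $g$ is Lipschitz and $\sqrt h|D|\le\varrho$,
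$$\mathcal J\le g^*(x)\,hs^{-1/2}\,\mathbb E\big[|D|^2;h|D|^2>s\big]+C\,\mathbb E[\varrho^2;\varrho>\ell].$$
On $\{\varrho>\ell\}$ we have $\varrho\le3M\sqrt h\max\{|G|,|D|\}$. For large $K$, the Gaussian tail contributes at most $Che^{-c\ell^2/h}\le Ch\lambda^{-3}\le Ch\kappa^2/\ell^2$. Applying Lemma 1 to the two tails of $D$ gives
$$\mathcal J\le Ch\log\lambda\,\big(g^*(x)s^{-1/2}\lambda^{-2}+\kappa^2\ell^{-2}\big).$$
We prove below that
$$\mathbb Eg^*(Y_k)\le Cw\lambda^{1-c}.\tag{13}$$
The total contribution of large jumps is then at most
$$C\sum_{k<N}\Big(\kappa w\,\frac{h\log\lambda}{s\lambda^c}+\frac{\kappa^2h}{s\log^3\lambda}+\frac{\kappa^2h}{\delta^2T}\Big)\le C\kappa w.$$
Here we used $w\ge\kappa$, and that $s=jh$ with $j\ge K$ and $\lambda\ge\sqrt j/M$.

**Step 4: proof of (13).** The function $g^*$ is $C$-Lipschitz, so we may replace $Y_k$ by $\bar Z_t$ at cost $Cw$. Put $F=|\nabla f|$, $F_r(y)=\sup_{B(y,r)}F$ and $\Theta=\theta_{t,T}$. The map $\Theta$ is $2$-Lipschitz for small $T_0$.

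By Statement 1, the variable $e_y=(|\bar Z^{t,y}_T-\Theta y|-\ell)_+$ satisfies $\|e_y\|_2\le C\sqrt s\lambda^{-c\delta^2}$. For $|y-x|\le\ell$,
$$F(\bar Z_T^{t,y})\le F_{3\ell}(\Theta x)+2e_y,\qquad F_{3\ell}(\Theta x)\le F_{4\ell}(\bar Z^{t,x}_T)+2e_x.$$
Consequently
$$\mathbb Eg^*(\bar Z_t)\le\kappa+\mathbb EF_{4\ell}(\bar Z_T)+C\sqrt s\lambda^{-c\delta^2}.$$

Let $\mathcal B=B(\theta_{0,T}(x_0),\delta\sqrt{T\log\lambda})$. Since $F_{4\ell}\le F+8\ell$, Statement 1 gives
$$\mathbb E[F_{4\ell}(\bar Z_T);\bar Z_T\notin\mathcal B]\le4w+C\ell\lambda^{-c\delta^2}.$$
Next put $r=\sqrt s\lambda^{-1/d}\le\ell$. Since $F$ is $2$-Lipschitz,
$$F_{4\ell}(y)\le2r+C\Big(r^{-d}\int_{B(y,5\ell)}F^2\Big)^{1/2}.$$
For $y\in\mathcal B$ and $y'\in B(y,5\ell)$, Statement 1 gives $p_T(y)\le C\lambda^{C_2\delta^2}p_T(y')$, with $C_2$ independent of $\delta$. Choose $\delta$ so that $C_2\delta^2\le1/2$. Cauchy–Schwarz, Fubini's theorem and (5) give
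$$\mathbb E[F_{4\ell}(\bar Z_T);\bar Z_T\in\mathcal B]\le2r+C(\ell/r)^{d/2}\lambda^{1/4}w\le2\sqrt s\lambda^{-1/d}+Cw\lambda^{3/4}\log^d\lambda.$$
Since $\sqrt s=\kappa\lambda\le w\lambda$, these bounds prove (13). ∎

*Proof of Lemma 5.* The fields $A_1,A_2$ are $C$-Lipschitz and bounded by $C\sqrt h$. The first term of $A_3$ is $C\sqrt h$-Lipschitz and bounded by $Ch$. Put $r=|x-y|$. With Lemma 1 we obtain
$$|A_3|\le C\kappa,\qquad|A_3(x)-A_3(y)|\le C\sqrt h\,r^{3/4}.$$

Let $\bar g=g_{t_k}(x)+g_{t_k}(y)$. The increments of $v$, $\nabla v$ and $\nabla^2v$ between $x$ and $y$ are at most $C\bar gs^{-1/2}r$, $C\bar gs^{1/4}\Lambda r$ and $C\bar g\Lambda r^{1/2}$, respectively. For $r\le\sqrt s$ this follows from Lemma 3 along the segment. Otherwise it follows from part (a) at the two endpoints. Since $\sqrt hs^{1/4}\Lambda\le2s^{-1/2}$,
$$|\Psi_k(x)-\Psi_k(y)|\le C\bar g\big(s^{-1/2}r+\kappa\Lambda r^{1/2}+\sqrt h\Lambda r^{3/4}\big).$$
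Integrate against an optimal coupling and use (5)–(7). The sum in the lemma is at most
$$C\big(\sqrt Tw^2+\kappa h^{-1/4}w^{3/2}+h^{1/4}w^{7/4}\big).$$
The claim follows from $h\le\kappa\le M\sqrt h$ and $\kappa\le w$. ∎

### B.4 Proofs of Lemma 6, Theorem 1 and Corollary 1

*Proof of Lemma 6.* In case (F) we use the shift argument of Wang (2014). For $e\in\mathbb R^d$, the process $\bar Z_r+re/t$, $r\le t$, solves the equation of $\bar Z$ with an additional drift bounded by $C|e|/t$. Girsanov's theorem gives
$$\int\frac{(p_t(y-e)-p_t(y))^2}{p_t(y)}\,\mathrm dy\le\exp(C|e|^2/t)-1.$$
Divide by $|e|^2$, let $e\to0$ along each coordinate axis, and apply Fatou's lemma.

In case (H), put $l=\log(t^{d/2}p_t)$ and $R=|y-\theta_{0,t}(x_0)|/\sqrt t$. By homogeneity, $\partial_tp_t$ equals $\bar L$ applied to the density in its starting point. Statement 1 therefore gives
$$|l|\le C(1+R^2),\qquad|\partial_tp_t|\le C\langle x_0\rangle t^{-1-d/2}e^{-cR^2}.$$
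The forward equation reads
$$\partial_tp=\operatorname{div}\big(\tfrac12\bar a\nabla p-\hat bp\big),\qquad\hat b=\bar b-\tfrac12\operatorname{div}\bar a,\qquad|\hat b(y)|\le C\langle y\rangle.\tag{14}$$
Test it against $\zeta^2l$, where $\zeta$ is compactly supported and $C$-Lipschitz, with $0\le\zeta\le\langle y\rangle$. Young's inequality gives
$$c\int\zeta^2|\nabla l|^2p\le\int\zeta^2|l||\partial_tp|+C\int\big(\zeta^2|\hat b|^2+l^2\big)p\le C\langle x_0\rangle^4/t.$$
Let $\zeta$ increase to $\langle y\rangle$. ∎

*Proof of Theorem 1.* Put $\bar w=\langle x_0\rangle^2w$. It suffices to bound the $L^1(\mathbb R^d)$ norm of $\sum_{0<k<N}hp_{t_k}\nabla^2v(t_k,\cdot)$ by $C\bar w$.

Let $\rho=\sqrt s$ and $q=2d/(2d-1)$. Let $\varphi_\rho$ be a fixed smooth probability density rescaled to $B(0,\rho)$, and let $\chi_\rho$ be the uniform density on that ball. Put
$$\hat p_t=p_t*\varphi_\rho,\qquad J_t=\langle\cdot\rangle\,(p_t+|\nabla p_t|).$$
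By Cauchy–Schwarz, (6) and Lemma 6,
$$\|g_tJ_t\|_{L^1}\le C\bar w\,t^{-1/2}.\tag{15}$$
Equation (14) and the identity $\partial_\rho\varphi_\rho=-\operatorname{div}(y\varphi_\rho/\rho)$ give
$$\langle\cdot\rangle\hat p_t+|\nabla\hat p_t|+\rho|\nabla^2\hat p_t|+\rho|\partial_t\hat p_t|\le C\,J_t*\chi_\rho.\tag{16}$$
When we estimate $v$ at a point, Lemma 3 allows any base point within distance $4\rho$. Thus the factor $g_t$ can be moved inside averages on this scale. For example,
$$(J_t*\chi_\rho)(|v|+\rho|\nabla v|)\le C\,(g_tJ_t)*\chi_\rho.\tag{17}$$

**Step 1: replacing $p$ by $\hat p$.** Statement 3 and Lemma 3(a),(d) give
$$\|\nabla^2v(t,\cdot)\|_{2d;x,\rho}\le C\langle y\rangle g_t(y)/s\quad\text{for all }y\in B(x,2\rho).$$
The Sobolev–Poincaré inequality gives $\|p_t-\hat p_t\|_{q;x,\rho}\le C\rho\|\nabla p_t\|_{1;x,2\rho}$. Apply Hölder's inequality on $B(x,\rho)$ and integrate in $x$:
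$$\|(p_t-\hat p_t)\nabla^2v\|_{L^1}\le Cs^{-1/2}\|g_tJ_t\|_{L^1}\le C\bar w(st)^{-1/2}.$$
By (7), the total cost is at most $C\bar w$.

**Step 2: replacing the sum by an integral.** For $t\in[t_k,t_{k+1}]$ and $0<k<N$, Lemma 3(a),(c), (15) and (16) give
$$\|\hat p_t\nabla^2v(t,\cdot)-\hat p_{t_k}\nabla^2v(t_k,\cdot)\|_{L^1}\le C\Lambda h^{1/4}w+Chs^{-1/4}\Lambda\bar w\,t_k^{-1/2}\le C\Lambda h^{1/4}\bar w.$$
Again the total cost is at most $C\bar w$. It remains to bound $I=\int_h^{t_N}\hat p_t\nabla^2v\,\mathrm dt$ in $L^1$.

**Step 3: the elliptic equation.** Put
$$V=\int_h^{t_N}\hat p_t\,v(t,\cdot)\,\mathrm dt,\qquad E=\int_h^{t_N}s^{-1/2}(g_tJ_t)*\chi_\rho\,\mathrm dt.$$
By (16) and (17), $|\nabla^2V-I|\le CE$. The matrix $\bar a$ does not depend on time, so it can be moved inside $I$. Substituting (8) and integrating by parts in time gives
$$\Big|\bar a:\nabla^2V_i+2\big[\hat p_tv_i(t,\cdot)\big]_{t=h}^{t=t_N}\Big|\le CE.\tag{18}$$

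We estimate this equation in the translation-invariant norm $\|\phi\|_*=\int\|\phi\|_{q;x,\sqrt T}\,\mathrm dx$. It satisfies
$$\|\phi\|_{L^1}\le\|\phi\|_*,\qquad\|\phi*\phi'\|_*\le\|\phi\|_{L^1}\|\phi'\|_*,\qquad\|\chi_\rho\|_*\le C(T/s)^{1/4}.$$
By (15),
$$\|E\|_*\le C\bar w\int_0^T(st)^{-1/2}(T/s)^{1/4}\,\mathrm dt\le C\bar w.$$
We also have $\|\hat p_tv(t,\cdot)\|_*\le C\|(g_tp_t)*\chi_\rho\|_*\le Cw$. For $t\le T/2$ the last inequality follows from $\|\chi_\rho\|_*\le C$. For $t\ge T/2$ it follows from $q\le2$, Cauchy–Schwarz and Statement 1:
$$\|g_tp_t\|_*\le\|g_t(\bar Z_t)\|_2\Big(\int\sup_{B(x,\sqrt T)}p_t\,\mathrm dx\Big)^{1/2}\le Cw.$$
Hence $\|V\|_*\le CTw$, and (18) gives $\|\bar a:\nabla^2V_i\|_*\le C\bar w$. Integrating Statement 3 over $x$, with $r=\sqrt T$, gives $\|\nabla^2V\|_*\le C\bar w$. Therefore $\|I\|_{L^1}\le C\bar w$. ∎

*Proof of Corollary 1.* By Lemma 3(a), the term $k=0$ is at most $Chw(\sqrt{h/T}+\kappa T^{1/4}\Lambda)\le C\kappa w$. Now let $k>0$.

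In case (F), $|A_1|\le C\sqrt h\le C\kappa$, $A_2=0$, and $A_3$ is constant in space. One integration by parts and Lemma 6 give $|\mathbb E\Psi_k(\bar Z_{t_k})|\le C\kappa w(st)^{-1/2}$. Now use (7).

In case (H), the fields $A_j$ do not depend on $k$. We claim that every entry of $A_1$ and $A_2$ has the form
$$\operatorname{div}H+\mathcal O(h\langle x\rangle),\qquad H\text{ Lipschitz},\quad|H|\le Ch.$$
Let $\phi$ be an entry of $b_k$ or $a_k$, let $\phi_r=\phi*\mathcal N(0,rI_d)$, and let $\bar\phi=\phi_\varsigma$. First,
$$\phi-\bar\phi=-\tfrac12\operatorname{div}\int_0^\varsigma\nabla\phi_r\,\mathrm dr.$$
Second, deleting the drift from $z_\tau$ changes $\bar\phi(x+z_\tau)$ by at most $Ch\langle x\rangle$. Third, for fixed $\tau\le h$,
$$\mathbb E\bar\phi(x+\sqrt\tau\sigma_k(x)G)-\bar\phi(x)=\tfrac12\int_0^\tau a_k(x):\mathbb E\nabla^2\bar\phi(x+\sqrt r\sigma_k(x)G)\,\mathrm dr.$$
The integrand differs by at most $C$ from $\operatorname{div}_x[a_k(x)\,\mathbb E\nabla\bar\phi(x+\sqrt r\sigma_k(x)G)]$, because $\sigma_k$ is Lipschitz and $|\nabla\bar\phi|+\sqrt h|\nabla^2\bar\phi|\le C$. This proves the claim.

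Integration by parts now produces a field $A$, independent of $k$ and bounded by $C\kappa$, such that
$$\Big|\int\big(\Psi_k-A:\nabla^3u(t_k,\cdot)\big)p_{t_k}\Big|\le Ch\int(|v|+|\nabla v|)J_{t_k}\le Ch\bar w(st)^{-1/2}.$$
Theorem 1 and (7) finish the proof. ∎

### B.5 Proof of Theorem 2

Let $Z^Y$ start from $x_0$ and have coefficients $b_k,\sigma_k$ on $[t_k,t_{k+1})$. Steps 1–3 show that every chain (3) satisfies
$$\mathcal W_2(Y_k,Z^Y_{t_k})\le Ce^{Ct_k}\langle x_0\rangle^5\kappa.\tag{19}$$

**Step 1: short horizon.** Assume (4), and put $n_0=\max\{1,\lfloor T_0/h\rfloor\}$. Let $w=\max_{k\le n_0}\mathcal W_2(Y_k,\bar Z_{t_k})$, attained at $k=n$. We claim that $w\le C\langle x_0\rangle^2\kappa$. By Lemma 8, we may assume $n\ge2K$ and $w\ge2C_K\kappa$.

Let $Y'$ be the value at $T=nh$ of the smoothed diffusion started from $Y_N$ at time $t_N$. Lemma 8 gives $\mathcal W_2(Y',\bar Z_T)\in[w/2,2w]$. So Lemma 2 provides a function $f$ satisfying (5) and
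$$\frac{w^2}8\le\mathbb Ef(Y')-\mathbb Ef(\bar Z_T)=\sum_{k<N}\mathbb E\mathcal D_k(Y_k).$$
By Lemmas 4 and 5 and Corollary 1, the right side is at most
$$C\sqrt{T_0}\,w^2+C\kappa^{1/4}w^{7/4}+C\langle x_0\rangle^2\kappa w.$$
Choosing $T_0$ with $C\sqrt{T_0}\le1/16$ proves the claim.

**Step 2: any horizon.** Divide time into blocks of $n_0$ steps, each of duration at least $T_0/2$. On each block, apply Step 1 conditionally on the position of the diffusion at its start, and propagate the earlier error by stability of the chain. Since $\mathbb E\langle\bar Z_t\rangle^4\le Ce^{Ct}\langle x_0\rangle^4$,
$$\mathcal W_2(Y_k,\bar Z_{t_k})\le Ce^{Ct_k}\langle x_0\rangle^2\kappa.\tag{20}$$

**Step 3: removing the smoothing and the truncation.** Lemma 7 gives $\|\bar Z_t-Z^Y_t\|_2\le Ce^{Ct}\sqrt\varsigma$. This suffices in case (F), where $\kappa\ge\sqrt h$.

In case (H), take $\varsigma=h$ and put $h_j=2^{-j}h$. Apply (20) to the Gaussian chain with step $h_j$ and $\omega=\sqrt{h_j}$, once with smoothing variance $h_j$ and once with $2h_j$. At time $t_k$, these two smoothed diffusions are therefore within $Ce^{Ct_k}\langle x_0\rangle^2h_j$ of each other. Summing over $j\ge1$ shows that (20) holds with $Z^Y$ in place of $\bar Z$.

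If (4) fails, compose $b_k$ with the projection onto the ball of radius $R=h^{-1/4}$. The new drift satisfies (4) with $2M$, and it differs from $b_k$ by at most $M(|x|-R)_+$. The truncated diffusion $\tilde Z$ satisfies
$$\|(|\tilde Z_t|-R)_+\|_2\le R^{-4}\big\||\tilde Z_t|^5\big\|_2\le Ce^{Ct}\langle x_0\rangle^5h.$$
The function $(|x|-R)_+$ is $1$-Lipschitz. By the estimate just proved, the truncated chain satisfies the same bound with $\kappa$ in place of $h$. Lemma 7 compares both truncated processes with the original ones, and (19) follows.

**Step 4: the Ito chain.** Lemma 7 gives $\|X_k\|_2\le Ce^{Ck\eta}\langle x_0\rangle$. A second application shows that deleting $\delta_k$ and $\Delta_k$ changes $X_k$ by at most $Ce^{Ck\eta}\langle x_0\rangle\eta^\alpha$ in $L^2$. So assume that both vanish, and put $h=\eta$.

If $\gamma=0$, the chain satisfies (H) with $\omega=\max\{M_\epsilon\eta^{\beta/2},\sqrt\eta\}$, and (19) is the desired bound.

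If $\gamma=1$, let $x_{k+1}=x_k+\eta b(x_k)$, and let $x(t)$ be the piecewise linear interpolation of these points. Consider (3), started from $0$, with
$$b_k(y)=\frac{b(x_k+\sqrt\eta\,y)-b(x_k)}{\sqrt\eta},\qquad\sigma_k=\sigma(x_k),$$
and noise $\epsilon_k(x_k)$. It satisfies (F) with $\omega=\max\{1,M_\epsilon\}$.

By Lemma 7, $\|X_k-x_k\|_2$ and $\|Z_t-x_k\|_2$ are at most $Ce^{Ct}\langle x_0\rangle\sqrt\eta$ for $t\in[t_k,t_{k+1}]$. Also $|x(t)-x_k|\le Ce^{Ct}\langle x_0\rangle\eta$. Hence $(X_k-x_k)/\sqrt\eta$ and $(Z_t-x(t))/\sqrt\eta$ solve the equations of $Y$ and $Z^Y$, up to drift and noise errors of size $Ce^{Ct}\langle x_0\rangle\sqrt\eta$ in $L^2$. Lemma 7 and (19) give
$$\eta^{-1/2}\,\mathcal W_2(X_k,Z_{k\eta})\le Ce^{Ck\eta}\langle x_0\rangle\sqrt\eta.\qquad∎$$

### B.6 Proof of Theorem 3

It suffices to attain each term separately. In all three examples, $\sigma=1$ and $\Delta_k=0$.

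For the term $\eta^\alpha$, take $b=0$, $x_0=0$, $\delta_k=\eta^\alpha$ and Gaussian noise. The means of $X_n$ and $Z_1$ differ by $\eta^\alpha$.

For the term $\eta$, take $b(x)=x$, $x_0=1$, $\delta_k=0$ and Gaussian noise. The means differ by $e-(1+1/n)^n\ge c\eta$.

For the remaining term, take $b=0$, $x_0=0$, $\delta_k=0$ and $m=\lceil\eta^{-\beta}\rceil$. Let $\epsilon_k$ be $m^{-1/2}$ times a sum of $m$ independent symmetric signs. By the fourth-moment theorem quoted in Section 2, its law lies in $\mathcal C(Cm^{-1/2})\subset\mathcal C(C\eta^{\beta/2})$.

The variable $X_n$ takes values in a translate of a lattice with mesh $\ell=2\eta^{(1+\gamma)/2}m^{-1/2}$. On the other hand, $Z_1\sim\mathcal N(0,\eta^\gamma)$ has standard deviation at least $\ell/2$. With probability at least $c$, it is therefore at distance at least $\ell/4$ from that lattice. Thus $\mathcal W_2(X_n,Z_1)\ge c\ell\ge c\,\eta^{(1+\gamma+\beta)/2}$. ∎
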